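# A Nearly Tight Bound for the Linear Relaxation of the Metric k-Node Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum weight $k$-node connected spanning subgraphs of a complete graph whose nonnegative weights satisfy the triangle inequality. For all $n>k\ge2$, we round the standard linear relaxation in deterministic polynomial time and lose a factor $1+O(\log^4k/k)$. The best published approximation ratio we know of is $2+(k-1)/n$, which this improves for all sufficiently large $k$. For every $k\ge4$ we also give metric weights with integrality gap at least $1+1/(3k+3)$. The worst relative error of the relaxation is thus of order $1/k$, up to a power of $\log k$.

**Keywords:** $k$-node connected graph; triangle inequality; linear relaxation; integrality gap; approximation algorithm

## 1. INTRODUCTION

Cutting plane methods for survivable network design work well when the linear relaxation is close to the integer optimum. Bendali et al. [5] observed small gaps for $k$-edge connected subgraphs of complete graphs with rounded Euclidean weights. They found that, for fixed parity of $k$, instances become easier as $k$ grows, and they proposed node connectivity as a next step. We prove that for node connectivity and metric weights the relative gap tends to zero with $k$, whatever the number of nodes, and we determine the rate up to logarithmic factors.

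A graph is *$k$-connected* if it has more than $k$ nodes and stays connected after deleting any $k-1$ or fewer of them. Let $(V,E)$ be the complete graph on $n>k$ nodes. Weights $w$ are *metric* if they are nonnegative and satisfy the triangle inequality. The *$k$-node connected subgraph problem* ($k$NCSP) asks for a $k$-connected spanning subgraph of minimum weight. Its standard relaxation minimizes $wx$ subject to

$$0\le x(e)\le1\quad\text{for all }e\in E,\tag{1.1}$$

$$x([W,W'])\ge k-|V\setminus(W\cup W')|\quad\text{for all disjoint nonempty }W,W'\subset V,\tag{1.2}$$

where $[W,W']$ is the set of edges between $W$ and $W'$. We write LP for its optimal value.

**Theorem 1.1.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm which, given $n>k\ge2$ and metric weights, finds a $k$-connected spanning subgraph of weight at most $(1+C\log^4k/k)\,\mathrm{LP}$.*

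**Theorem 1.2.** *For every $k\ge4$ there are metric weights with $\mathrm{LP}>0$ for which every $k$-connected spanning subgraph weighs at least $(1+\frac1{3k+3})\,\mathrm{LP}$.*

Bienstock et al. [6] described the structure of optimal metric solutions, and Chan et al. [7] extended their edge exchanges to handle degree bounds. Khuller and Raghavachari [17] gave the ratio $2+2(k-1)/n$ for the metric $k$NCSP, which Kortsarz and Nutov [18] lowered to $2+(k-1)/n$. Ratios tending to 1 are known for unit weights [10] and under a sharpened triangle inequality (see [22]). The latter bounds become infinite at the ordinary triangle inequality. Approximation schemes exist for Euclidean weights when $k$ and the dimension are fixed [11]. For arbitrary weights, Belgi and Nutov [4] recently obtained the ratio 23.

For edge connectivity with repeated edges allowed, Karlin et al. [16] proved the ratio $1+O(1/\sqrt k)$. Hershkowitz et al. [13] obtained $1+O(1/k)$, and Kumar and Swamy [19] improved the constant. The last two algorithms lose a few units of connectivity in rounding and recover them by scaling. That is not possible here. A remote cluster of $k-1$ coincident nodes needs twice as many outgoing edges for connectivity $k$ as for connectivity $k-1$.

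Our proof borrows the clustering of Charikar et al. [8], Jain's token counting [14], the constraint dropping of Beck and Fiala [3], and Jordán's uncrossing of small sets [15]. Lemma 4.1 was suggested by the analysis in [13]. Holding a tight cut at equality to control the cuts crossing it also appears in [4]. Dropping nearly identical laminar constraints appears in [2], and Lemma B.1 resembles charging arguments for light spanners [9].

Section 2 shows that a clique can be simulated at the price of a bounded number of stars. Section 3 reduces the problem to an auxiliary network, and Section 4 gives two rounding procedures for that network. Sections 5 and 6 prove Theorems 1.1 and 1.2, and Section 7 concludes. Two proofs and the running time analysis are in appendices.

We finish with notation. For a node set $Z$ of a graph $G$, let $N_G(Z)$ be its set of neighbors outside $Z$, and let $N_G[Z]=Z\cup N_G(Z)$. For any fixed set $Q$, the function $|N_G(Z)\setminus Q|$ is submodular. The set of edges at $v$ is $\delta(v)$. We put
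$$L=\log_2k,\qquad \tau=\mathrm{LP}/k.$$
Constants hidden in $O(\cdot)$ are absolute. A minimum spanning tree weighs at most $2\tau$, because $2x/k$ dominates a convex combination of spanning trees [23].

## 2. EXCHANGE OPERATIONS

Fix two nodes $\alpha,\beta$. A third node is *private* to $\alpha$ if it is adjacent to $\alpha$ but not to $\beta$. If $q$ is private to $\alpha$, a *shift* of $q$ replaces $\alpha q$ by $\beta q$. If also $p$ is private to $\beta$, the *swap* of $q$ and $p$ replaces $\alpha q,\beta p$ by $\alpha p,\beta q$. A shift adds at most $w(\alpha\beta)$ to the weight. A swap adds at most $2w(\alpha\beta)$ and preserves degrees.

**Lemma 2.1.** *Let $\mathcal Z$ be a family of nonempty node sets avoiding $\alpha,\beta$, closed under nonempty intersection, with $|N(Z)|\ge j$ on $\mathcal Z$. Call $Z\in\mathcal Z$ critical if $|N(Z)|=j$ and $\alpha,\beta\in N(Z)$. Suppose the union of two intersecting critical sets always has at least $j$ neighbors. Then there is a partial matching between the private nodes of $\alpha$ and those of $\beta$ such that each of the following operations preserves $|N(Z)|\ge j$ on $\mathcal Z$: shifting an unmatched node, swapping two unmatched nodes, and swapping a matched pair.*

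**Proof.** By submodularity of $|N(Z)\setminus\{\alpha,\beta\}|$, a nonempty intersection of critical sets is critical. So the minimal critical sets are disjoint. Each contains either a common neighbor of $\alpha$ and $\beta$, or a private node of each. In the second case, match two such nodes. After any listed operation, every critical set is still adjacent to both $\alpha$ and $\beta$. Any other set loses at most one neighbor, and only if it was adjacent to both, in which case it had more than $j$. ∎

**Lemma 2.2.** *Let $G=H\cup F$ be $k$-connected, where $H$ has minimum degree at least $k$ and $F\cap H=\emptyset$. Suppose $F$ joins a node $y$ to four nodes that have no other edge in $F$. Then these four include nodes $\alpha,\beta$ such that $G$ stays $k$-connected after adding $\alpha\beta$ to $H$ if absent, making at most one swap in $H$ at $\alpha,\beta$, and deleting $\alpha y$.*

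**Proof.** See Appendix A. ∎

**Theorem 2.1.** *Let $w$ be metric, let $T\subseteq V$, and let $D_t\subseteq V$ for $t\in T$. Suppose that $H$ has minimum degree at least $k$ and becomes $k$-connected when every $D_t$ is made a clique. Then one can find in polynomial time a $k$-connected graph on $V$ of weight*
$$w(H)+O\Big(\sum_{t\in T}\sum_{v\in D_t}w(tv)\Big).$$

**Proof.** Let $F$ be a minimal set of clique edges such that $H\cup F$ is $k$-connected. Mader's theorem [21] says that, in a $k$-connected graph, a cycle all of whose edges are indispensable for $k$-connectivity contains a node of degree $k$. The ends of edges of $F$ have larger degree, so $F$ is a forest.

Root its trees and put $\pi(v)=\sum_{t:v\in D_t}w(tv)$. Assign each edge $\alpha y\in F$, with child $\alpha$, to a pair $(t,y)$ such that $\alpha,y\in D_t$. If $w(ty)\le\pi(\alpha)$, move the edge to $H$, at cost at most $2\pi(\alpha)$.

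Process the pairs $(t,y)$ by increasing $w(ty)$. At the turn of $(t,y)$, the child $\alpha$ of an edge assigned to it has no other edge left in $F$. Indeed, its other edges belonged to pairs $(t',\alpha)$ with $w(t'\alpha)\le\pi(\alpha)<w(ty)$.

While $(t,y)$ has at least four edges, apply Lemma 2.2 to the four children closest to $t$. The operation is found by enumeration. It costs at most $6w(t\alpha_4)$, where $\alpha_4$ is the fourth closest child, and each child plays this role at most once. Then move the at most three remaining edges to $H$, at cost at most $2w(ty)$ each. ∎

## 3. REDUCTION TO A NETWORK OF LINKS

### 3.1. Cells and Pools

Let $b(v)$ be the average and $\rho(v)$ the maximum of the distances from $v$ to its $k$ nearest other nodes. Both functions are 1-Lipschitz, and $b\le\rho\le kb$. The degree inequalities give $\sum_vb(v)\le2\tau$. The ball of radius $3b(v)$ about $v$ contains more than $2k/3$ nodes. A node $v$ of degree below $k$ can always raise its degree at cost at most $\rho(v)$ per unit.

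Scan the nodes by nondecreasing $b$. Make $v$ a *center* unless an earlier center is within distance $12b(v)$. Let $T$ be the set of centers, let $t(v)$ be a center nearest to $v$, and call $V_t=\{v:t(v)=t\}$ a *cell*. The cell $V_t$ contains the ball of radius $3b(t)$ about $t$. Define

- $a(v)=w(v\,t(v))+3b(t(v))$;
- $B_t$, the set consisting of $t$ and its $k$ nearest other nodes;
- $D_t=V_t\cup B_t$;
- $I_t=\{v\in V_t:a(v)<\rho(t)\}$.

Every node $v$ has a center $t'$ within distance $12b(v)$ with $b(t')\le b(v)$. If $t'\ne t(v)$, then $12b(t(v))<w(t'\,t(v))\le24b(v)$. Hence $b(t(v))\le2b(v)$ in all cases, and

$$b(v)\le a(v)\le18b(v).\tag{3.1}$$

Each cell has more than $2k/3$ nodes, so $\sum_tkb(t)\le\sum_va(v)$. Therefore

$$\sum_va(v)+\sum_t\rho(t)+\sum_t\sum_{v\in D_t}w(tv)=O(\tau).\tag{3.2}$$

The balls of radii $3b(t)$ and $3b(t')$ about distinct centers contain more than $k$ nodes together. Thus

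$$\rho(t)\le\tfrac54w(tt')\quad\text{for distinct }t,t'\in T.\tag{3.3}$$

For each center $t$ we introduce a new object, its *terminal* $\hat t$. For $u\in I_t$ we define the *pool*
$$P(u)=\{v\in V_t:w(tv)\le2^{\lceil\log_2a(u)\rceil}\}.$$
This pool contains $u$ and has more than $2k/3$ nodes. The pools of a cell form a chain of at most $m=\lceil L\rceil+2$ sets. For $u\in V_t\setminus I_t$ we put $P(u)=\hat t$.

### 3.2. Links and Cuts

A *link* $e$ has a value $z(e)\ge0$ and two ends, each attached to a node, a pool or a terminal. An *edge link* represents an edge $uv$ between different cells and satisfies $z(uv)\le x(uv)$. Its end at $u$ is either *firm*, meaning attached to $u$, or *loose*, meaning attached to $P(u)$. An *auxiliary link* joins two distinct terminals.

A *cut* is a labeling $\sigma$ of the terminals, pools, nodes and links by $-1,0,1$. Say that $i$ *follows* $j$ if $\sigma(i)\in\{0,\sigma(j)\}$. We require the following.

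1. Terminals have nonzero labels, and both signs occur among them.
2. A pool follows the terminal of its cell and every larger pool of that cell.
3. A node follows every pool containing it, and every node of $D_t$ follows $\hat t$.
4. The label of a link differs by at most 1 from the label of each of its ends.

The *value* of $\sigma$ is the number of nodes labeled 0 plus the total value of the links labeled 0. The network is *feasible* if every cut has value at least $k$.

Pointwise minimum $\wedge$, pointwise maximum $\vee$ and negation preserve conditions 2–4. The value is modular under $\wedge$ and $\vee$. Loosening an end preserves feasibility, because $u$ follows $P(u)$.

The *price* $p$ is the sum of $a(u)z(e)$ over all loose ends $u$ of edge links $e$. The *cost* is
$$wx+Kp+4\sum_{\hat t\hat t'\text{ auxiliary}}w(tt')\,z(\hat t\hat t'),$$
where $K\ge1$ is an absolute constant fixed in Section 5.

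### 3.3. Reduction Operations

Start from an optimal solution $x$ of (1.1)–(1.2). Give every edge between different cells a link with $z=x$ and two firm ends. This network is feasible. Indeed, a cut with fewer than $k$ zero nodes has nodes of both signs, since $|D_t|>k$, and then (1.2) applies. Perform the following three operations, discarding links of value 0.

**R1.** Lower the values $z(e)$, one at a time, as far as feasibility allows.

**R2.** For each link $uv$, named so that $a(u)\le a(v)$, loosen the end $u$. If $w(uv)\ge ka(v)$, loosen the end $v$ too.

A link that keeps its firm end $v$ is a *hub link* with *hub* $v$. All other links are *free*. The *scale* of a hub link is the power of two $\ell$ with $\ell\le w(uv)+a(v)<2\ell$. Only $O(L)$ scales occur at any hub. A hub link is *remote* if $\rho(u),\rho(v)\le\ell/48$. A node is *$\ell$-crowded* if the ball of radius $2\ell$ about it contains 3072 nodes at mutual distance at least $\ell/48$.

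**R3.** For each hub $v$ and scale $\ell$, consider its remote links $uv$ of scale $\ell$, of total value $\mu$. Among their centers $t(u)$, choose a maximal set $Q$ with mutual distances at least $\ell/48$.

- If $|Q|\ge3072$, do nothing.
- Otherwise, if $\mu\le10^5$, loosen these links at $v$.
- Otherwise delete these links and decrease each $x(uv)$ by $z(uv)$. Add an auxiliary link of value 1 from $t(v)$ to each member of $Q$. Add one of value $z(uv)$ from each $t(u)$ to a nearest member of $Q$, omitting loops. Restore all degrees of $x$ to at least $k$.

**Lemma 3.1.** *After R1–R3 the network is feasible and all degrees of $x$ are at least $k$. The price is $O(L\tau)$ and the cost is at most $\mathrm{LP}+O(L\tau)$. Every hub link of scale $\ell$ has an endnode $y$ that is $\ell$-crowded or satisfies $\rho(y)>\ell/48$.*

**Proof.** Normalize cuts so that one fixed terminal is negative. After R1, every link has ends of opposite signs in some cut of value $k$. Assign the link to its positive end.

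By modularity, the minimum of all cuts of value $k$ in which $v$ is positive is again such a cut. In it, every link assigned to $v$ has a negative other end. Relabeling $v$ by 0 and these links by $-1$ gives another cut, so the links assigned to $v$ have total value at most 1. Hence R2 creates price at most $\sum_va(v)+\mathrm{LP}/k=O(\tau)$. The loosening in R3 adds $O(L\tau)$.

Consider a deletion in R3. Fix the terminal signs, and let $\mu'$ be the total value of the deleted links whose two centers are separated. The minimum cut value with these signs drops by at most $\min\{1,\mu'\}$. If $t(v)$ is separated from a member of $Q$, the new links contribute at least 1. Otherwise they contribute at least $\mu'$. So feasibility is preserved.

By (3.1), a remote link has weight at least $\ell/2$. The deletion therefore changes the cost by at most
$$-\mu\ell/2+3072\cdot12\ell+6\mu\ell/48\le0.$$
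The last assertion holds by construction. ∎

From now on we tie $x$ to $z$. For each edge link, fix $\theta(e)\in[0,1]$ with $x(e)=\theta(e)+(1-\theta(e))z(e)$, and keep this identity whenever $z(e)$ changes in $[0,1]$. The cost is then affine in $z$.

## 4. ROUNDING PROCEDURES

### 4.1. Nested Separations

A *separation* $S$ is the restriction of a cut to terminals and pools. Let $U(S)$ be its set of positive terminals. Let $g(S)$ be the least value of a cut extending $S$. By modularity of cut values, $g$ is submodular, and $g(-S)=g(S)$.

A node $v$ is *forced* by $S$ if every extension labels it 0. Let $E_v(S)$ be the set of links with hub $v$ whose loose end has the sign opposite to the terminal of $t(v)$. Then

$$g(S)=z(\text{free links with ends of opposite signs})+\#\{\text{forced nodes}\}+\sum_{v\text{ not forced}}\min\{1,z(E_v(S))\}.\tag{4.1}$$

Separations $S,X$ are *nested* if $\pm S\le\pm X$ for some choice of signs. Otherwise they *cross*. Throughout, $\mathcal L$ is a family of pairwise nested separations, closed under negation. A separation is *open* if it is not in $\mathcal L$ and is nested with every member of $\mathcal L$.

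**Lemma 4.1.** *Suppose that $|g(S)-k|\le\varepsilon$ on $\mathcal L$ and that $g\ge k$ on open separations. Then $g(X)\ge k-(8m+7)\varepsilon$ for every separation $X$.*

**Proof.** We use two observations.

(a) If $S$ is a minimal member of $\mathcal L$ crossing $X$, then $X\wedge S$ and $(-X)\wedge S$ are nested with all of $\mathcal L$. Up to sign, each member $R$ satisfies $R\ge S$ or $R<S$. The first case is immediate. In the second, $R$ is nested with $X$, and $\pm X\le R$ is impossible because $S$ crosses $X$. So $R\le X$ or $R\le-X$, which suffices.

(b) If $S$ crosses $X$ and $R$ is nested with both, then $R$ is nested with $X\vee S$. One sign of $R$ lies below $X$ or $-X$, and one lies below $S$ or $-S$. These are the same sign of $R$, since otherwise $S$ and $X$ would be nested. That sign of $R$ lies below $X\vee S$ or below its negative.

While some member crossing $X$ has $U(S)\subseteq U(X)$, take a minimal one and replace $X$ by $X\vee S$. By (a) and submodularity, $g(X)\ge g(X\vee S)-2\varepsilon$. If $X$ ever has zero pools in two cells, then $g(X)>k$ and we stop.

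Each replacement increases $X$ and fixes $U(X)$. So zero pools can only disappear in positive cells and only appear in negative cells, and there are at most $2m+1$ replacements. Next do the same with $-X$. By (b), no new crossings arise. The total loss is at most $(8m+4)\varepsilon$, and it remains to show $g(X)\ge k-3\varepsilon$ for the final $X$.

This is clear if no member crosses $X$. Otherwise let $S_0$ cross $X$, and take minimal crossing members $S\le S_0$ and $S'\le-S_0$. Each of $U(S),U(S')$ now meets both $U(X)$ and its complement. So the four labelings $(\pm X)\wedge S$ and $(\pm X)\wedge S'$ are separations, and by (a) each has $g\ge k-\varepsilon$.

Take optimal extensions $\xi,\sigma,\sigma'$ of $X,S,S'$. Since $S\le-S'$, we may replace $\sigma$ and $-\sigma'$ by their minimum and maximum. Thus we may assume $\sigma+\sigma'\le0$ everywhere. At any node or link, the number of zeros among $\xi\wedge\sigma$ and $(-\xi)\wedge\sigma$ is
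$$\mathbf 1_{\sigma=0}+(1+\sigma)\mathbf 1_{\xi=0}.$$
Add the same identity for $\sigma'$ and sum with the values of nodes and links. This gives
$$4(k-\varepsilon)\le g(S)+g(S')+2g(X),$$
so $g(X)\ge k-3\varepsilon$. ∎

We use the usual tree representation of $\mathcal L$. The members in which a fixed terminal is negative form a forest under $\le$. Adding a root gives a tree with one edge for each pair $\pm S$.

For a terminal or pool $P$, the label $S(P)$ is monotone along every path of this tree. Hence $P$ determines a subtree $\mathcal T_P$, possibly a single node. Its edges are those with $S(P)=0$, and the sign of $P$ on any other edge tells on which side $\mathcal T_P$ lies. The separations giving $P$ and $P'$ opposite signs form the path between $\mathcal T_P$ and $\mathcal T_{P'}$.

### 4.2. Hub Links

**Lemma 4.2.** *Suppose the network is feasible. Let $1/\eta$ be a positive integer and $V'\subseteq V$. Let $J$ be the set of links with hub in $V'$ whose value is not a multiple of $\eta$. One can change $z$ on $J$, without increasing the cost, so that:*

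1. *at most $|J|/4$ values on $J$ are not multiples of $\eta$;*
2. *every cut has value at least $k-O(L\eta)$;*
3. *each of the following sums changes by at most $56\eta$: the sum of $x$ over the links with a given hub, and $\sum_{u\in I_t}x(\delta(u))$ for a given $t$.*

**Proof.** Confine each variable between the two multiples of $\eta$ that enclose it. Hold constant each sum in 3 that involves more than 56 links of $J$. There are at most $3|J|/56$ such sums, and the others satisfy 3 automatically.

Start with $\mathcal L=\emptyset$ and require $g\ge k$ on open separations. Repeatedly compute an extreme point of minimum cost. If an open separation $S$ has $g(S)=k$, add $\pm S$ to $\mathcal L$ and impose the constraints below. Otherwise stop.

Declare each $v\in V'$ *light* or *heavy* for $S$. Forced nodes are heavy. For other nodes, impose $z(E_v(S))\le1$ if light and $z(E_v(S))\ge1$ if heavy.

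To choose, orient separations so that the terminal of $t(v)$ is positive. If $S'\le S$, then $E_v(S')\supseteq E_v(S)$, and $v$ is forced by $S'$ whenever it is forced by $S$. Declare $v$ light if it is light for an earlier $S'\le S$. Declare it heavy if it is heavy for an earlier $S'\ge S$. Otherwise follow the current values. By induction these rules never conflict, and the current point satisfies the new constraints.

Let $F_S$ be the union of $E_v(S)\cap J$ over the light nodes. By (4.1), from now on $g(S)$ equals $z(F_S)$ plus a constant. *Enforce* $S$, by holding $z(F_S)$ constant, unless $|F_S|\le56$ or $|F_S\triangle F_{S'}|\le56$ for an already enforced $S'$. In all cases $|g(S)-k|\le56\eta$ until the end. Lemma 4.1 gives 2.

Consider the tree of enforced separations. For $e\in J$, the separations with $e\in F_S$ form an initial segment of the path from its loose end to the terminal of its hub's cell. More than 56 of these segments end at each tree node of degree 1 or 2. So the tree has at most $4|J|/56$ edges.

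Let $f$ values on $J$ fail to be multiples of $\eta$ at the end. For fixed $v$, the sets $E_v(S)$, $S\in\mathcal L$, are laminar. Those of total value exactly 1 therefore have equal or disjoint supports. Each contains none or at least two of the $f$ links. So the tight light and heavy constraints have rank at most $f/2$ on these variables. No open separation is tight, and extremality gives
$$f\le f/2+7|J|/56.$$
This proves 1. ∎

### 4.3. Free Links

**Lemma 4.3.** *Suppose the network is feasible and all hub links have integer values. One can make $z$ integer without increasing the cost, so that every cut has value at least $k-O(L^2)$ and each sum $\sum_{u\in I_t}x(\delta(u))$ changes by $O(L)$.*

**Proof.** Confine each variable between consecutive integers, and fix it once it is integer. As before, compute extreme points of minimum cost, require $g\ge k$ on open separations, and move tight open separations to $\mathcal L$.

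Put $c=9m+5$. Keep $g(S)=k$ for $S\in\mathcal L$ as long as more than $c$ fractional links have ends of opposite signs in $S$. For each pool, hold constant the sum of $x$ over the links attached to it as long as more than 24 of them are fractional.

If the process reaches an integer point, the lemma follows from Lemma 4.1 with $\varepsilon=c$. So suppose there are $f>0$ fractional links and no tight open separation. We show that the current equations have rank less than $f$, contradicting extremality.

Take a basis of the separation equations, restricted to the fractional variables, and form its tree. Each fractional link corresponds to a path. Let $f_0$ of these paths be empty, and put a token at each end of every other path. If the tree has no edge, the only equations are the at most $2f/25$ pool equations, and we are done.

Otherwise let the tree have $\lambda$ leaves. Each leaf has more than $c$ tokens. A node of degree 2 has at least two tokens. With none, its two equations would coincide, and with one, a fractional variable would be a difference of integers.

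Remove two tokens from every node of degree at most 2, and let $s$ tokens remain. Then $s\ge(c-2)\lambda$. Fewer than $\lambda$ nodes have degree at least 3, so the basis has fewer than $f-f_0-s/2+\lambda$ equations.

It remains to count the pool equations. A separation with $g=k$ has zero pools in at most one cell, so each tree edge lies in at most $m$ subtrees $\mathcal T_P$. At most $3\lambda$ tree edges meet a node of degree at least 3. Hence at most $3m\lambda$ pools have such an edge in their subtree.

Every other subtree can be left through at most two of its nodes. If its pool has an equation, then at least eight of its link ends belong to empty paths, or at least eight put tokens on a single node. There are at most $f_0/4+s/6$ such pools.

Since $s/3\ge(3m+1)\lambda$, the total rank is less than $f$. ∎

## 5. A ROUNDING ALGORITHM FOR THE kNCSP

Lemma 4.2 will be applied separately to each *class* $\{v:2^i\le a(v)<2^{i+1}\}$. The number of classes is not bounded in terms of $k$. The next lemma shows that the losses can nevertheless be repaired cheaply.

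**Lemma 5.1.** *Let $J_i$ be a set of hub links with hubs in class $i$, and let $\Lambda\ge8$. One can find forests $F_i$ on $T$, with $F_i$ connecting $t(u)$ to $t(v)$ for every $uv\in J_i$, such that*
$$\sum_iw(F_i)=O\Big(\tau L\log\Lambda+\frac k\Lambda\sum_i2^i|J_i|\Big).$$

**Proof.** See Appendix B. ∎

We also need to turn loose ends back into firm ones.

**Lemma 5.2.** *Suppose all links have value 1 and every cut has value at least an integer $k'\le k$. An end attached to a pool can be reattached to some node of that pool so that this remains true. Likewise, an end attached to $\hat t$ can be reattached to some node of $B_t$.*

**Proof.** Let $e$ be the link, let $\hat t$ be the terminal of the end in question, and let $P$ be the pool or $B_t$. Consider the cuts of value $k'$ in which $\hat t$ is negative, $e$ is zero and the other end of $e$ is positive. They are closed under $\vee$.

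If such cuts exist, their maximum does not vanish on all of $P$. For $P=B_t$ this is because $|B_t|>k'$. For a pool, we could otherwise label it and its subpools by 0 and label $e$ by 1, obtaining value $k'-1$. So some $\beta\in P$ is negative in all these cuts. Attach the end to $\beta$.

Suppose a cut of value below $k'$ arises, with $\hat t$ negative. It was not a cut before, so $e$ is positive and $\beta$ is zero. If the other end of $e$ is zero, relabeling $e$ by $-1$ gives an old cut of the same value. If that end is positive, relabeling $e$ by 0 gives one of the cuts above in which $\beta$ is zero. Both cases are impossible. ∎

**Proof of Theorem 1.1.** We may assume that $k$ exceeds an absolute constant. For smaller $k$, take a Hamiltonian path of weight at most $4\tau$ and join each node to the next $k$. The result is $k$-connected and weighs $O(k\,\mathrm{LP})$.

Apply R1–R3, and let $d^*\ge k$ be the resulting degree vector of $x$. We measure a change $\Delta\in\mathbb R^V$ of degrees by
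$$\|\Delta\|=\sum_va(v)|\Delta(v)|+\sum_t\rho(t)\Big|\sum_{v\in I_t}\Delta(v)\Big|.$$

**Step 1: hub links.** A *sweep with parameter $\eta$* applies Lemma 4.2 to each class in turn. Let $J_i$ be the set of links treated in class $i$. After treating it, add auxiliary links of value $O(L\eta)$ along the forest $F_i$ of Lemma 5.1, taken with $\Lambda=k^2/\eta$. A separation whose value changed separates the two centers of a link of $J_i$. So this addition restores feasibility.

Start with a power of two $\eta\in(\frac1{2n},\frac1n]$ and double it after each sweep. On reaching $\eta=1$, perform $\lceil L\rceil$ sweeps.

Put $\Phi=\sum_i2^i|J_i|$. We claim that $\Phi=O(\mathrm{LP}/\eta)$ at the start of each sweep. Initially this follows from (3.2). A sweep divides $\Phi$ by at least 4. When the parameter is doubled to $\eta$, the links newly counted have value at least $\eta/2$.

For a link with hub $v$ and loose end $u$, (3.1) gives $a(v)\le18(w(uv)+a(u))$. Moreover $wx+Kp$ never increases during the sweeps, so it stays $O(\mathrm{LP})$. Thus the new links add $O(\mathrm{LP}/\eta)$ to $\Phi$, and the claim follows by induction.

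The forests of a sweep therefore weigh $O(\tau L\log(k/\eta))$. Multiplying by $O(L\eta)$ and summing over all sweeps shows that the cost increases by $O(L^4\tau)$. After the last sweep, the sum of $a(v)$ over the fractional hub links, with $v$ the hub, is $O(\tau)$.

**Step 2: an integer solution.** Loosen the remaining fractional hub links at their hubs. This adds $O(\tau)$ to the cost. Apply Lemma 4.3. Every cut now has value at least an integer $k'=k-O(L^2)$.

Some edges with $z=0$, or without a link, may still have fractional $x$. Hold each node degree and each total degree of a set $I_t$ constant while it contains more than four ends of fractional edges. There are fewer equations than fractional edges. So we can round without increasing the weight, and each of these sums changes by at most 4. Let $H_0$ be the resulting graph and $p$ the final price.

We bound $\|\deg_{H_0}-d^*\|$, beginning with its first sum.

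- Ends that were loose after R3 contribute at most their price at that time plus $p$.
- Hub ends contribute $O(L\tau)$ during the sweeps, by Lemma 4.2, and $O(\tau)$ afterwards.

In the second sum, an application of Lemma 4.2 affects only centers incident with $F_i$. By (3.3) it contributes $O(\eta\,w(F_i))$. Lemma 4.3 and the last rounding contribute $O(L\tau)$. Hence

$$\|\deg_{H_0}-d^*\|\le p+O(L^4\tau).\tag{5.1}$$

**Step 3: firm ends.** Split the auxiliary links into unit copies, and use Lemma 5.2 to attach every end to a node. Ignore links that become loops.

While the new position of some edge link is not an edge of the graph, move its edge from the old position to the new one. Each edge moves at most once, and the graph stays simple. A loose end $u$ travels at most $3a(u)$, so the weight grows by at most $3p$. Then add the missing auxiliary edges and add their degrees to $d^*$. By (3.3), each weighs at most the $4w(tt')$ already counted in the cost. Call the result $H$.

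Moving a loose end from $u\in V_t$ to $\beta$ changes the degrees by $O(a(u))$ in norm.

- If the end was attached to a pool, then $a(\beta)\le3a(u)$, and either $\beta\in I_t$ or $\rho(t)\le a(\beta)$.
- If it was attached to $\hat t$, then $w(t\beta)\le\rho(t)\le a(u)$. Hence $a(\beta)\le36a(u)$ and $\rho(t(\beta))\le3a(u)$.

Together with (5.1), this shows that $\Delta=\deg_H-d^*$ satisfies

$$\|\Delta\|\le K'p+O(L^4\tau),\tag{5.2}$$

where $K'$ is an absolute constant independent of $K$.

Let $\hat H$ be $H$ together with the terminals, each $\hat t$ being adjacent to all of $D_t$. The bound on cut values gives:

$(*)$ no set of fewer than $k'$ nodes of $V$ separates two terminals in $\hat H$.

**Step 4: degrees.** Let $h(\beta)$ be the number of centers $t'\ne t(\beta)$ with $\beta\in D_{t'}$. Suppose $\alpha,\beta\in I_t$ satisfy $\deg_H(\alpha)>d^*(\alpha)$ and $\deg_H(\beta)<k-h(\beta)$.

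Apply Lemma 2.1 in $\hat H$ with $j=k'$, taking for $\mathcal Z$ the nonempty sets $Z\not\ni\hat t$ with $N(Z)\subseteq V$. Each such set contains a terminal and avoids $D_t$. Property $(*)$ says exactly that each has at least $k'$ neighbors. The node $\alpha$ has more private nodes in $V$ than $\beta$ has in all of $\hat H$. So some edge of $H$ can be shifted from $\alpha$ to $\beta$ while preserving $(*)$.

Perform such shifts as long as possible. They cost at most $\|\Delta\|+O(\tau)$. Then add edges until all degrees are at least $k$.

A node $v$ outside the sets $I_t$ pays at most $2a(v)$ per missing unit. A node of $I_t$ pays at most $2\rho(t)$. In $I_t$, either the total deficiency is at most $|\sum_{v\in I_t}\Delta(v)|$, or each node $\beta$ lacks at most $h(\beta)$ units. The second case costs $O(\tau)$ overall by (3.2), since (3.3) gives $\rho(t)\le\frac52w(t'\beta)$ for each $t'$ counted by $h(\beta)$. Step 4 thus costs at most $3\|\Delta\|+O(\tau)$.

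**Step 5: connectivity.** Take a spanning tree on $T$ of weight $O(\tau)$. For each of its edges $tt'$, take a maximum family of $\hat t$–$\hat t'$ paths that share no node of $V$. There are at least $k'$ of them. We may assume that each meets $B_t$ and $B_{t'}$ at most once.

While there are fewer than $k$ paths, join an unused node of $B_t$ to an unused node of $B_{t'}$. By (3.3), the total cost is $O(L^2\tau)$.

Now no $k-1$ nodes separate two terminals, and every node is adjacent to a terminal. So $H$ becomes $k$-connected when the sets $D_t$ are made cliques. Theorem 2.1 and (3.2) give a $k$-connected graph at a further cost $O(\tau)$.

Finally, set $K=3+3K'$. By (5.2), the term $Kp$ of the cost covers all multiples of $p$ spent in Steps 3 and 4. The output weighs at most $\mathrm{LP}+O(L^4\tau)$. Appendix C shows that the running time is polynomial. ∎

## 6. A LOWER BOUND

**Proof of Theorem 1.2.** Arrange $k$ clusters in a cycle, each consisting of $2k$ coincident nodes. Consecutive clusters are at distance 1 and other clusters at distance 2. If $k$ is even, add a node $r$ at distance 1 from all other nodes. Let $\kappa$ be the odd member of $\{k-1,k\}$.

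Put $x=1$ inside the clusters. Between consecutive clusters put $\kappa$ edges of value $1/2$. If $r$ exists, join it to each cluster by one edge of value 1. Choose the ends of these edges within each cluster to be distinct.

Delete at most $k-1$ nodes. Splitting what remains of a cluster cuts at least $k$ edges. A cut between clusters has value at least $\kappa$ on the cycle. If $r$ exists and survives, it supplies one more unit. The cut around $r$ has value $k$. Each deleted node lowers these last values by at most 1. So $x$ satisfies (1.2), and
$$wx=k\kappa/2+k(k-\kappa)\le k(k+1)/2.$$

Now take a $k$-connected spanning subgraph. The edges at $r$, if $r$ exists, weigh at least $k$. Delete $r$ and contract the clusters, obtaining a $\kappa$-edge connected multigraph. Let $q$ be its number of edges of weight 2, and let $s$ be the total excess of its degrees over $\kappa$.

Two nodes of degree $\kappa$ are joined by at most $(\kappa-1)/2$ edges. So every cluster meets an edge of weight 2, or has excess, or is consecutive to a cluster with excess. This gives $k\le2q+3s$. The multigraph weighs
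$$(k\kappa+s)/2+q\ge k\kappa/2+k/6.$$
The subgraph therefore weighs at least $wx+k/6\ge(1+\frac1{3k+3})\,wx$. ∎

## 7. CONCLUDING REMARKS

For metric weights, the worst relative gap of (1.1)–(1.2) lies between $\Omega(1/k)$ and $O(\log^4k/k)$, for both parities of $k$. The upper bound also limits what any family of valid inequalities can add to the lower bound of a Branch-and-Cut algorithm. Our constants are large, so the theorem gives no useful numerical estimate for the small values of $k$ that arise in computation.

We do not know whether the logarithmic factor is necessary. One logarithm comes from the chain of pools, one from the number of sweeps, and two from Lemma 5.1.

## APPENDIX A. PROOF OF LEMMA 2.2

Call a nonempty node set *small* if it has at most $(n-k+1)/2$ nodes. A graph in which all small sets have at least $k$ neighbors is $k$-connected. In $G$, every nonempty set of at most $n-k$ nodes has at least $k$ neighbors. This applies to the union of two intersecting small sets.

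**Claim.** *Let $G'$ arise from $G$ by deleting edges at a node $v$, leaving it degree at least $k-1$. Let $Z,Z'$ be small sets containing $v$, each with at most $k-1$ neighbors in $G'$. Then $Z$, $Z'$ and $Z\cup Z'$ have exactly $k-1$ neighbors in $G'$. Moreover, some deleted edge $vu$ has $u\notin N_{G'}[Z\cup Z']$.*

**Proof.** Every set $X\ni v$ of at most $n-k$ nodes has at least $k-1$ neighbors in $G'$. For $X=\{v\}$ this is the degree assumption. Otherwise $N_{G'}(X)\supseteq N_G(X-v)-v$. Submodularity gives the first assertion. The second holds because $Z\cup Z'$ has at least $k$ neighbors in $G$. ∎

*Choice of the pair.* Split the four nodes into two pairs. Suppose that, for each pair, deleting its two edges to $y$ leaves a small set containing $y$ with at most $k-1$ neighbors. Apply the Claim with all four edges deleted. Neither set loses a further neighbor, so each has the opposite pair in its closed neighborhood. This contradicts the last assertion of the Claim.

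So there is a pair $\alpha,\beta$ such that every small set containing $y$ has at least $k$ neighbors in $G^-=G-\alpha y-\beta y$. Add $\alpha\beta$ to $H$ if it is absent. If $\alpha y$ or $\beta y$ can now be deleted without losing $k$-connectivity, we are done.

Otherwise some small set $A$ has $k-1$ neighbors in $G_1=G-\alpha y$. It cannot contain $y$. Hence $\alpha\in A$ and $y\notin N_{G_1}[A]$. Likewise, some small set $B\ni\beta$ has $k-1$ neighbors in $G-\beta y$. Name the pair so that $\deg\alpha\ge\deg\beta$.

*Choice of the swap.* Consider the sets $X\ni\alpha$ with $y\notin N_{G_1}[X]$ and $|N_{G_1}(X)|=k-1$. They are closed under union, because $G_1$ is $(k-1)$-connected. Let $A^*$ be the largest. Then $\beta\in N_{G_1}(A^*)$.

The node $\beta$ has a neighbor $p\ne y$ outside $N_{G_1}[A^*]$. Otherwise $A^*+\beta$ would have only $k-1$ neighbors in $G$, including $y$. The node $y$ has at least $k$ neighbors in $H$, none in $A^*+\beta$, so these $k-1$ nodes would disconnect $G$.

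The node $p$ is private to $\beta$. Apply Lemma 2.1 in $G^-$, with $j=k$, to the small sets avoiding $\alpha,\beta$. The union of two intersecting critical sets has the same neighbors in $G^-$ as in $G$, so the hypothesis holds. Let $q$ be the mate of $p$. If $p$ is unmatched, let $q$ be an unmatched private node of $\alpha$, which exists because $\deg\alpha\ge\deg\beta$. Let $G'$ arise from $G_1$ by swapping $q$ and $p$.

*Verification.* Suppose a small set $Z$ has at most $k-1$ neighbors in $G'$. By Lemma 2.1, it contains $\alpha$ or $\beta$. It does not contain both, since it would then have the same neighbors as in $G$. As $\alpha\beta$ is an edge, changes to the other edges at the node it omits do not affect its neighborhood.

CASE 1. $\alpha\in Z$. Apply the Claim to $Z$ and $A$ in $G-\alpha y-\alpha q$. Both have exactly $k-1$ neighbors there, so $p\in N[Z]$ and $q\in N[A]$ in that graph. The Claim then gives $y\notin N[Z\cup A]$. Thus $Z\cup A\subseteq A^*$, contrary to the choice of $p$.

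CASE 2. $\beta\in Z$. Apply the Claim to $Z$ and $B$ in $G-\beta y-\beta p$. In that graph $y\in N[Z]$, because $\beta y$ is an edge of $G'$. Also $p\in N[B]$. This contradicts the last assertion of the Claim. ∎

## APPENDIX B. PROOF OF LEMMA 5.1

Embed $V$ isometrically in $\mathbb R^n$ with the maximum norm, and draw a minimum spanning tree with straight segments. This gives a compact connected set $X$ of length at most $2\tau$. A set is *$s$-separated* if its points are at mutual distance at least $s$.

**Lemma B.1.** *Let $\Gamma\ge2$, and let $s$ range over a geometric sequence of ratio 2. For each $s$, let an $s$-separated set $R_s\subseteq X$ be partitioned into parts of diameter at most $\Gamma s$, each with at least $16\Gamma$ points. Then $\sum_ss|R_s|=O(\tau\log\Gamma)$.*

**Proof.** Let $\Psi(r)$ be the infimum of the total diameter of finite covers of $X$ by sets of diameter at most $r$. This function is nonincreasing and takes values in $[0,2\tau]$.

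Take a cover with diameters at most $s/4$. For a point of $R_s$, the sets meeting the ball of radius $s/4$ about it have total diameter at least $s/4$, because $X$ is connected. No set meets two such balls.

For each part $R$, replace all sets meeting its balls by their union. This union has diameter at most $2\Gamma s$, so we save at least $s|R|/4-2\Gamma s\ge s|R|/8$. Hence
$$s|R_s|/8\le\Psi(s/4)-\Psi(2\Gamma s).$$
The sum over $s$ telescopes with overlap $O(\log\Gamma)$. ∎

For each scale $\ell$, consider the endnodes supplied by Lemma 3.1 for the hub links of that scale. Let $Y_\ell$ be a maximal $10\ell$-separated subset of them. Both centers of every hub link of scale $\ell$ lie within $12\ell$ of $Y_\ell$. We claim that

$$\sum_\ell\ell\,|Y_\ell|=O(\tau).\tag{B.1}$$

For the crowded nodes, use Lemma B.1 with $s=\ell/48$ and $\Gamma=192$. Any other node $y\in Y_\ell$ satisfies $\ell/48<\rho(y)\le a(y)+\rho(t(y))$. If $a(y)>\ell/96$, charge $\ell$ to $y$. Otherwise charge it to $t(y)$, which then has $\rho(t(y))>\ell/96$ and is charged at most once at this scale. The charges form geometric series, and (3.2) proves (B.1).

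Now put $s=\ell/\Lambda$. Let $M_\ell$ be a maximal $s$-separated subset of $X$, and let $R_\ell$ consist of its points within $14\ell$ of $Y_\ell$. Partition $R_\ell$ according to a nearest point of $Y_\ell$. Each part has diameter at most $28\Lambda s$. Use (B.1) for parts with fewer than $16\cdot28\Lambda$ points and Lemma B.1 for the others. This gives

$$\sum_\ell\frac\ell\Lambda|R_\ell|=O(\tau\log\Lambda).\tag{B.2}$$

Join two points of $M_\ell$ if their distance is at most $2s$. This graph is connected because $X$ is. Let $J$ be the set of links of $J_i$ with scale $\ell$. Join each of their centers to a point of $M_\ell$ within distance $s$. In the subgraph induced by $R_\ell$, the component of such a point either is all of $M_\ell$ or has at least $\Lambda/2$ points.

Take spanning trees of these components. Then connect the two centers of each link of $J$ directly whenever they are still disconnected. This happens at most $2|R_\ell|/\Lambda$ times, at cost $O(\ell)$ each. The total length is $O(s|R_\ell|+s|J|)$.

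A scale $\ell$ occurs in only $O(L)$ classes, and $\ell=O(k2^i)$ in class $i$. Summing and using (B.2) gives the bound of Lemma 5.1. Doubling and shortcutting remove all points other than centers. The algorithm itself only needs to compute each $F_i$ by the 2-approximation for Steiner forests [1]. ∎

## APPENDIX C. RUNNING TIME

The conditions defining a cut, apart from the presence of both signs, are implications between the binary variables $\mathbf 1_{\sigma(i)\ge0}$ and $\mathbf 1_{\sigma(i)\ge1}$. The value is linear in these variables. After fixing one positive and one negative terminal, finding a cut of minimum value is therefore a minimum weight closure problem.

A separation $X$ is nested with all of $\mathcal L$ exactly when some node of the tree has the following property: every incident separation $S$, oriented with its positive side away from that node, satisfies $S\le X$ or $S\le-X$. The sign of $X$ at one terminal of $U(S)$ decides which alternative applies. So these conditions are implications of the same kind.

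The family $\mathcal L$ has $O(nm)$ members. Its terminal sets are cross-free, and each member has zero pools in at most one cell. Lawler's method [20] lists separations by increasing value, so the members of $\mathcal L$ can be skipped. We can thus find an open separation of minimum value in polynomial time, and the ellipsoid method [12] solves each linear program of Section 4.

Each iteration enlarges $\mathcal L$ or fixes a variable. There are at most $n$ nonempty classes and $O(\log n)$ sweeps. The constraint coefficients have polynomial encoding length, so each iteration adds only polynomially many bits to the current solution. All remaining steps use flows, connectivity tests or polynomial enumeration.

## REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks, SIAM J Comput 24 (1995), 440–456.

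[2] N. Bansal, R. Khandekar, J. Könemann, V. Nagarajan, and B. Peis, On generalizations of network design problems with degree bounds, Math Prog 141 (2013), 479–506.

[3] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Appl Math 3 (1981), 1–8.

[4] A. Belgi and Z. Nutov, Constant-factor approximations for minimum-cost k-connected spanning subgraphs, arXiv:2612.09940, 2026.

[5] F. Bendali, I. Diarrassouba, A.R. Mahjoub, M. Didi Biha, and J. Mailfert, A branch-and-cut algorithm for the k-edge connected subgraph problem, Networks 55 (2010), 13–32.

[6] D. Bienstock, E.F. Brickell, and C.L. Monma, On the structure of minimum-weight k-connected spanning networks, SIAM J Discrete Math 3 (1990), 320–329.

[7] Y.H. Chan, W.S. Fung, L.C. Lau, and C.K. Yung, Degree bounded network design with metric costs, SIAM J Comput 40 (2011), 953–980.

[8] M. Charikar, S. Guha, É. Tardos, and D.B. Shmoys, A constant-factor approximation algorithm for the k-median problem, J Comput Syst Sci 65 (2002), 129–149.

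[9] S. Chechik and C. Wulff-Nilsen, Near-optimal light spanners, ACM Trans Algorithms 14 (2018), Article 33.

[10] J. Cheriyan and R. Thurimella, Approximating minimum-size k-connected spanning subgraphs via matching, SIAM J Comput 30 (2000), 528–560.

[11] A. Czumaj and A. Lingas, On approximability of the minimum-cost k-connected spanning subgraph problem, Proc SODA, 1999, pp. 281–290.

[12] M. Grötschel, L. Lovász, and A. Schrijver, Geometric algorithms and combinatorial optimization, Springer, 1988.

[13] D.E. Hershkowitz, N. Klein, and R. Zenklusen, Ghost value augmentation for k-edge-connectivity, arXiv:2311.09941, 2023.

[14] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001), 39–60.

[15] T. Jordán, On the optimal vertex-connectivity augmentation, J Combin Theory Ser B 63 (1995), 8–20.

[16] A.R. Karlin, N. Klein, S. Oveis Gharan, and X. Zhang, An improved approximation algorithm for the minimum k-edge connected multi-subgraph problem, arXiv:2101.05921, 2021.

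[17] S. Khuller and B. Raghavachari, Improved approximation algorithms for uniform connectivity problems, J Algorithms 21 (1996), 434–450.

[18] G. Kortsarz and Z. Nutov, Approximating node connectivity problems via set covers, Algorithmica 37 (2003), 75–92.

[19] N. Kumar and C. Swamy, Almost tight additive guarantees for k-edge-connectivity, arXiv:2506.20906, 2025.

[20] E.L. Lawler, A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem, Management Sci 18 (1972), 401–405.

[21] W. Mader, Ecken vom Grad n in minimalen n-fach zusammenhängenden Graphen, Arch Math 23 (1972), 219–224.

[22] Z. Nutov, Small ℓ-edge-covers in k-connected graphs, arXiv:1203.6274, 2012.

[23] A. Schrijver, Combinatorial optimization: Polyhedra and efficiency, Springer, 2003.
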